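# WHOLE-SEQUENCE CONVERGENCE OF A CONIC-MODEL METHOD FOR CONVEX AND QUASICONVEXIFIABLE PROGRAMS UNDER BOUNDEDNESS HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a variant of Sun's conic-model method for nonlinear programming, with bounded horizon vectors and a smoothed exact penalty function. The data have locally Lipschitz gradients. We keep Sun's three hypotheses: the model matrices are bounded and uniformly positive definite, the iterates are bounded, and the subproblems have bounded Kuhn-Tucker arrays. For convex programs we prove that the search directions satisfy $\sum\|d^k\|<\infty$, so that the whole sequence converges to a solution. The matrices may vary arbitrarily within their bounds, and no Łojasiewicz inequality, second-order condition or uniqueness is assumed. Finite length and convergence to a Kuhn-Tucker point also hold for nonconvex programs if, near one accumulation point, a bi-Lipschitz map makes the sublevel sets of the exact penalty function convex. Under a constraint error bound, it suffices that the map makes the feasible sublevel sets of the objective convex. The proof rests on a length estimate for oblique steps through nested convex sets. An example shows that the matrix bounds cannot be allowed to deteriorate, however slowly.

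## §1. Introduction

We consider the problem

$$
\text{(NP)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad e_i(x)\ge0\ \ (i=1,\dots,m),\qquad h_j(x)=0\ \ (j=1,\dots,l).
$$

Throughout, $f,e_i,h_j$ have locally Lipschitz gradients on $\mathbb R^n$, and $X$ denotes the feasible set. We call (NP) *convex* if $f$ is convex, the $e_i$ are concave and the $h_j$ are affine.

Sun [17] proposed computing a direction $d^k$ from a conic model with linearized constraints, and then searching along it with a differentiable merit function. His Theorems 4.4 and 4.5 assume bounded and uniformly positive definite model matrices $W_k$, bounded iterates, and bounded Kuhn-Tucker arrays of the subproblems. They assert that $\liminf\|d^k\|=0$ and that some accumulation point is a Kuhn-Tucker point. For quadratic models, arguments going back to Han [10] show that every accumulation point is one. Neither statement says that the iterates converge. Indeed, descent sequences for smooth functions can have a continuum of accumulation points [1].

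When solutions are not isolated, convergence of the whole sequence is usually obtained in one of two ways.

The first uses the Kurdyka-Łojasiewicz inequality. Bolte and Pauwels [5] applied it to sequential quadratic programming with semialgebraic or definable data. This inequality can fail even for smooth convex functions of two variables [4].

The second uses Fejér monotonicity, which ties the method to an essentially fixed metric. In Auslender's convergence theorem for convex programs [2], the quadratic term is a multiple of the identity. The theorem of Kiwiel and Murty [12] for quasiconvex functions concerns steepest descent. The variable metric theories [6, 7, 15] impose conditions such as

$$
W_{k+1}\preceq(1+\eta_k)W_k,\qquad \eta_k\ge0,\quad\sum\eta_k<\infty. \tag{1.1}
$$

We show that neither (1.1) nor a Łojasiewicz inequality is needed. We change Sun's merit function, bound his horizon vector, and keep his subproblem and his three hypotheses. The results are as follows.

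1. For convex programs, $\sum\|d^k\|<\infty$ and the iterates converge to a solution. For nonconvex programs they have finite length and converge to a Kuhn-Tucker point, provided that the problem is quasiconvexifiable at one accumulation point in the sense of Theorem 4.7. The algorithm need not know the change of variables.
2. For convex programs that have a Kuhn-Tucker point and globally Lipschitz gradients, boundedness of the iterates follows from the other two hypotheses, even if the solution set is unbounded (Theorem 4.9).
3. Convergence can fail on a convex problem if the eigenvalues of $W_k$ are only confined to $[1/\kappa_k,\kappa_k]$ with $\kappa_k\to\infty$, at any prescribed rate (Proposition 4.10).

To our knowledge, the first result is new even for unconstrained variable metric descent on a smooth convex function. We make no claim of whole-sequence convergence for general nonconvex programs.

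The main tool is Lemma 4.3. It bounds the length of a sequence moving through nested convex sets when each step is at most a fixed multiple of the distance to the next set. For orthogonal steps, such bounds come from the theory of self-contracted curves: see Manselli and Pucci [13], Daniilidis, David, Durand-Cartagena and Lemenant [8], and, for algorithms, [3]. Stepanov and Teplitskaya [16] treated an arbitrary fixed norm. Relaxations of self-contractedness are studied in [9], where rectifiability in higher dimensions requires a small relaxation parameter. Our multiple may be arbitrarily large, and this is what permits both changing metrics and nonlinear changes of variables. Finite nets of directions and induction on the dimension have precedents in [8] and [16].

Section 2 describes the search direction, Section 3 states the algorithm, and Section 4 proves convergence. Iteration indices are omitted until Section 4. The norm $\|\cdot\|$ is Euclidean.

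## §2. Construction of the Search Direction

Let $g=\nabla f(x)$, let $W$ be symmetric positive definite, and let $b\in\mathbb R^n$ be the horizon vector. The subproblem of [17] is

$$
\text{(CCP)}\qquad
\begin{array}{ll}
\text{minimize}& f(x)+\dfrac{g^Td}{1+b^Td}+\dfrac12\dfrac{d^TWd}{(1+b^Td)^2}\\[2mm]
\text{subject to}& e_i(x)+\nabla e_i(x)^Td\ge0,\quad h_j(x)+\nabla h_j(x)^Td=0,\quad 1+b^Td>0 .
\end{array}
$$

For $b=0$ this is the usual quadratic subproblem. Put $\theta=1/(1+b^Td)$. A *Kuhn-Tucker array* $(d,\sigma,\tau)$ consists of a feasible $d$ and multipliers such that

$$
\theta(I-\theta bd^T)(g+\theta Wd)=\sum_i\sigma_i\nabla e_i(x)+\sum_j\tau_j\nabla h_j(x), \tag{2.1a}
$$

$$
\sigma_i\ge0,\qquad \sigma_i\big(e_i(x)+\nabla e_i(x)^Td\big)=0 . \tag{2.1b}
$$

If $d=0$, then $x$ is a Kuhn-Tucker point of (NP).

Let $p=m+l$. Denote the violations $\max\{-e_i,0\}$ and $|h_j|$ by $v_1,\dots,v_p$, and put $v=\sum_i v_i$. For a penalty parameter

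$$
\rho\ge\max\{1,\ 2\|(\sigma,\tau)\|_\infty/\theta^2\} \tag{2.2}
$$

define

$$
\Delta=\rho v(x)-g^Td,\qquad
\mathcal L(y)=f(y)-\frac1\theta\Big(\sum_i\sigma_ie_i(y)+\sum_j\tau_jh_j(y)\Big).
$$

**Lemma 2.1.** *Under* (2.1) *and* (2.2),

$$
\Delta\ge\theta\,d^TWd+\tfrac12\rho v(x), \tag{2.3}
$$

$$
|\mathcal L(x)-f(x)|\le\theta\Delta,\qquad \|\nabla\mathcal L(x)\|\le\theta\big(\|Wd\|+\|b\|\Delta\big). \tag{2.4}
$$

*Proof.* Let $\omega=\theta^{-2}\big(\sum\sigma_ie_i(x)+\sum\tau_jh_j(x)\big)$. Multiply (2.1a) by $d^T$, and use $1-\theta b^Td=\theta$, (2.1b) and the linearized equalities. This gives $g^Td+\theta d^TWd=-\omega$, and hence

$$
\Delta=\theta d^TWd+\omega+\rho v(x).
$$

By (2.2), $\omega\ge-\frac12\rho v(x)$. This proves (2.3), and also $|\omega|\le\Delta$. Finally, $\mathcal L(x)=f(x)-\theta\omega$, and (2.1a) gives $\nabla\mathcal L(x)=-\theta(Wd+\omega b)$. ∎

Our merit function is

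$$
F(x,\rho,\varepsilon)=f(x)+\rho\sum_{i=1}^p\sqrt{v_i(x)^2+\varepsilon^2}. \tag{2.5}
$$

It is continuously differentiable in $x$ if $\varepsilon>0$. For $\varepsilon=0$ it is the exact penalty function used by Han [10].

**Lemma 2.2.** *Suppose also that $0\le p\rho\varepsilon\le\Delta/2$. Let $L$ bound the sum of the Lipschitz constants of $\nabla f,\nabla e_i,\nabla h_j$ on $[x,x+d]$. Then, for $0\le\lambda\le1$,*

$$
F(x+\lambda d,\rho,\varepsilon)\le F(x,\rho,\varepsilon)-\tfrac12\lambda\Delta+\tfrac12\rho L\lambda^2\|d\|^2 .
$$

*Proof.* Since $d$ is feasible for (CCP), we have $v_i(x+\lambda d)\le(1-\lambda)v_i(x)+R_i$, where $R_i$ is the absolute linearization error of the corresponding constraint. The function $t\mapsto\sqrt{t^2+\varepsilon^2}$ is nondecreasing, convex and $1$-Lipschitz on $[0,\infty)$. Therefore

$$
\sqrt{v_i(x+\lambda d)^2+\varepsilon^2}\le\sqrt{v_i(x)^2+\varepsilon^2}-\lambda v_i(x)+\lambda\varepsilon+R_i .
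$$

Also $f(x+\lambda d)\le f(x)+\lambda g^Td+R_0$, with $R_0\ge 0$ and $\sum_{i=0}^pR_i\le\frac12L\lambda^2\|d\|^2$. Summing, and using $\rho\ge1$, gives the result. ∎

## §3. Algorithm

**Algorithm 3.1.** Fix $\beta\in(0,1)$, $c_0\in(0,\frac12)$ and $b_{\max}\ge0$. Start from a point $x$, a symmetric positive definite $W$, a vector $b$ with $\|b\|\le b_{\max}$, and numbers $\rho\ge1$, $\varepsilon\ge0$.

*Step 1.* Find a Kuhn-Tucker array $(d,\sigma,\tau)$ of (CCP). Stop if $d=0$.

*Step 2.* If (2.2) fails, replace $\rho$ by $\max\{2\rho,\ 2\|(\sigma,\tau)\|_\infty/\theta^2\}$.

*Step 3.* Compute $\Delta$, and replace $\varepsilon$ by $\min\{\varepsilon,\ \Delta/(2(p+1)\rho)\}$.

*Step 4.* Let $\lambda$ be the first of $1,\beta,\beta^2,\dots$ for which

$$
F(x+\lambda d,\rho,\varepsilon)\le F(x,\rho,\varepsilon)-c_0\lambda\Delta .
$$

*Step 5.* Replace $x$ by $x+\lambda d$. By any rule, choose a new symmetric positive definite $W$ and a new $b$ with $\|b\|\le b_{\max}$. Return to Step 1.

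**Remark 3.2.** (a) If $d\ne0$, then $\Delta>0$ by (2.3), so Step 4 terminates by Lemma 2.2. If $\varepsilon$ starts positive it stays positive, and every line search uses a differentiable function.

(b) Step 5 admits the interpolation rule for $b$ and the quasi-Newton rule for $W$ in [17], provided that $b$ is truncated and $W$ is positive definite. The bound on $b$ will give $\theta\to1$. That limit is used in [17] without a stated hypothesis on $b$.

(c) We replace the merit function of [17] because its parameter routine, Algorithm 3.3 there, need not terminate. Take $f(x)=-10x$, $h(x)=x$, $x=1$, $W=1$ and $b=0$, with the shift and the penalty parameter of [17] both equal to $1$. Then $d=-1$ and $\tau=-11$. The stopping test of the routine fails, but all the index sets that trigger an update are empty.

## §4. Global Convergence

We begin with three geometric lemmas. Let $0<\gamma\le1$. A *$\gamma$-chain* in $\mathbb R^N$ consists of points $y_0,\dots,y_K$, weights $w_0,\dots,w_{K-1}$, and affine functions $u_0,\dots,u_{K-1}$ such that

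$$
\|\nabla u_k\|\le1,\qquad \|y_{k+1}-y_k\|\le w_k,\qquad u_k(y_k)\ge\gamma w_k,\qquad u_k(y_j)\le0\quad(j>k). \tag{4.1}
$$

The vectors $\nabla u_k$ are its *slopes*. Its *length* and *height* are

$$
\Lambda=\sum_kw_k,\qquad H=\max_ku_k(y_0)\ge0 .
$$

We say that the chain *has constant $C$* if $\Lambda\le CH$. Every interval of indices defines a subchain, and a chain with one step has constant $1/\gamma$.

We shall use the following *joining rule*. If a chain splits into two consecutive subchains with constants $C'$ and $C''$, then it has constant $(1+C')(1+C'')$. Indeed, the first part has length $\Lambda'\le C'H$, and the second has height at most $H+\Lambda'$. Hence

$$
H+\Lambda\le(1+C'')(H+\Lambda')\le(1+C')(1+C'')H .
$$

**Lemma 4.1.** *If the slopes of a $\gamma$-chain lie within distance $\gamma/(4M)$ of a set of at most $M$ points, then the chain has constant $(1+2M/\gamma)^M$.*

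*Proof.* Colour each index by a point of the set nearest to its slope. Slopes of the same colour differ by at most $\gamma/(2M)$. Let $0=t_1<\dots<t_r$, with $r\le M$, be the indices at which a colour first appears. Put $t_{r+1}=K$ and $\Lambda_i=\sum_{k<t_i}w_k$.

Fix $i\le r$. Among the indices $k<t_{i+1}$, some colour has total weight at least $\Lambda_{i+1}/M$. Let $k_1<\dots<k_s$ be its indices in this range, so that $k_1\le t_i$. Put $u=u_{k_s}$. For $j<s$, comparing the slopes of $u$ and $u_{k_j}$ and using (4.1) gives

$$
u(y_{k_j})-u(y_{k_{j+1}})\ge\gamma w_{k_j}-\frac{\gamma}{2M}\|y_{k_j}-y_{k_{j+1}}\| .
$$

Add these inequalities to $u(y_{k_s})\ge\gamma w_{k_s}$. The distances sum to at most $\Lambda_{i+1}$, so

$$
\frac{\gamma}{2M}\Lambda_{i+1}\le u(y_{k_1})\le u(y_0)+\|y_{k_1}-y_0\|\le H+\Lambda_i .
$$

Thus $H+\Lambda_{i+1}\le(1+2M/\gamma)(H+\Lambda_i)$. Since $\Lambda_1=0$, the result follows. ∎

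In general the unit ball cannot be covered by $M$ balls of radius $\gamma/(4M)$, so Lemma 4.1 does not apply directly. We overcome this by grouping steps into blocks. Within each block we average the affine functions so that the resulting slope is very close to a point of a fixed finite set.

**Lemma 4.2.** *There is a number $C(N,\gamma)$ such that every $\gamma$-chain in $\mathbb R^N$ has constant $C(N,\gamma)$.*

*Proof.* We prove the following statement by induction on $j=0,\dots,N$:

> There are $\xi_j\in(0,1]$ and $C_j$, depending only on $N$, $\gamma$ and $j$, such that every $\gamma$-chain whose slopes lie within $\xi_j$ of some $j$-dimensional affine subspace has constant $C_j$.

The case $j=N$ is the lemma. The case $j=0$ is Lemma 4.1 with $M=1$.

Let $j\ge1$, and define

$$
\eta=\frac{\xi_{j-1}}2,\qquad C'=(1+C_{j-1})\Big(1+\frac1\gamma\Big),\qquad t=\frac1{4C'},\qquad \gamma'=\frac1{2C'} .
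$$

Choose $M$ so that every subset of the ball $\{\|a\|\le2\}$ of $\mathbb R^N$ contains a $(t\eta/N)$-net of itself with at most $M$ points. Then set

$$
\xi_j=\min\{\eta,\ \gamma'/(4M)\}.
$$

Note that $\eta$, $C'$, $t$, $\gamma'$ and $M$ do not depend on $\xi_j$.

Consider a chain whose slopes lie within $\xi_j$ of a $j$-dimensional affine subspace $\mathcal A$. Let $P$ be the orthogonal projection onto $\mathcal A$, and let $Z$ be a net as above for $\mathcal A\cap\{\|a\|\le2\}$.

*Decomposition into blocks.* Call an interval $I$ of indices *thin* if the points $P\nabla u_k$, $k\in I$, lie within $\eta$ of some $(j-1)$-dimensional affine subspace. Singletons are thin. Since $\eta+\xi_j\le\xi_{j-1}$, a thin subchain has constant $C_{j-1}$.

If $I$ is not thin, then

$$
Q_I=\operatorname{conv}\{P\nabla u_k:k\in I\}
$$

contains a closed ball of $\mathcal A$ of radius $\eta/N$. To see this, note first that $Q_I$ has nonempty interior in $\mathcal A$. By John's theorem [11], it contains an ellipsoid whose dilation by the factor $j$ about its centre contains $Q_I$. If the shortest semi-axis were at most $\eta/j$, then $I$ would be thin.

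Starting at $q_0=0$, repeatedly remove the shortest initial interval that is not thin. This gives blocks $I_r=[q_r,q_{r+1})$, $0\le r<R$, followed by a remainder that is thin or empty. If $R=0$, the whole chain has constant $C_{j-1}$, so assume $R\ge1$. Each block is a thin interval followed by one index. By the joining rule it has constant $C'$.

*Replacing each block by one step.* Put $\bar w_r=\sum_{k\in I_r}w_k$. Since the block has constant $C'$, there is $k\in I_r$ with

$$
u_k(y_{q_r})\ge\bar w_r/C' .
$$

Moreover, every $i\in I_r$ satisfies $u_i(y_{q_r})\ge u_i(y_i)-\bar w_r\ge-\bar w_r$. Let $u'$ be any convex combination of the $u_i$, $i\in I_r$, and put $\bar u_r=(1-t)u_k+tu'$. Then

$$
\bar u_r(y_{q_r})\ge\Big(\frac{1-t}{C'}-t\Big)\bar w_r\ge\gamma'\bar w_r,\qquad \bar u_r(y_i)\le0\quad(i\ge q_{r+1}).
$$

As $u'$ varies, $P\nabla\bar u_r$ ranges over $(1-t)P\nabla u_k+tQ_{I_r}$. This set lies in $\mathcal A\cap\{\|a\|\le2\}$ and contains a closed ball of $\mathcal A$ of radius $t\eta/N$. It therefore meets $Z$, and we choose $u'$ so that $P\nabla\bar u_r\in Z$. Being a convex combination of slopes, $\nabla\bar u_r$ has norm at most $1$ and lies within $\xi_j$ of $\mathcal A$. Hence it lies within $\xi_j\le\gamma'/(4M)$ of $Z$.

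*Conclusion.* The points $y_{q_r}$, weights $\bar w_r$ and functions $\bar u_r$ form a $\gamma'$-chain to which Lemma 4.1 applies. With $C''=(1+2M/\gamma')^M$ we obtain

$$
\sum_{k<q_R}w_k\le C''\max_r\bar u_r(y_0)\le C''\max_{k<q_R}u_k(y_0).
$$

Joining the remainder, we may take $C_j=(1+C'')(1+C_{j-1})$. ∎

The constant obtained in this way grows extremely fast with $N$. Only its finiteness is used below.

**Lemma 4.3.** *Let $S_1\supset\dots\supset S_K$ be convex subsets of $\mathbb R^N$. Let $y_0\in\mathbb R^N$ and $y_k\in S_k$ for $1\le k\le K$. Suppose that*

$$
\|y_{k+1}-y_k\|\le w_k,\qquad \operatorname{dist}(y_k,S_{k+1})\ge\gamma w_k>0\qquad(0\le k<K).
$$

*Then $\sum_kw_k\le C(N,\gamma)\operatorname{dist}(y_0,S_K)$.*

*Proof.* Let $z_k$ be the projection of $y_k$ onto the closure of $S_{k+1}$, and put

$$
u_k(y)=\frac{(y_k-z_k)^T(y-z_k)}{\|y_k-z_k\|}.
$$

Then (4.1) holds. Each $u_k$ is $1$-Lipschitz and nonpositive on $S_K$, so $H\le\operatorname{dist}(y_0,S_K)$. Apply Lemma 4.2. ∎

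**Definition 4.4.** A function $\varphi$ is *quasiconvexifiable on* $D\subset\mathbb R^n$ if there are a map $\Phi:D\to\mathbb R^N$ and a number $\Gamma\ge1$ such that

$$
\Gamma^{-1}\|y-z\|\le\|\Phi(y)-\Phi(z)\|\le\Gamma\|y-z\|\qquad(y,z\in D)
$$

and $\Phi(\{y\in D:\varphi(y)\le t\})$ is convex for every real $t$.

Lemma 4.3 does not apply to single steps of Algorithm 3.1. The iterates may be infeasible, and a step along a constraint may be much longer than the distance to the next sublevel set. The next lemma handles both difficulties by passing to suitable groups of iterations.

**Lemma 4.5.** *Let $\varphi$ be quasiconvexifiable on $D$. Let $x^k\in\mathbb R^n$ and $\delta_k>0$, and let $F_k$ converge to a finite limit $F_\infty$. Let $x^\circ\in D$ satisfy $\varphi(x^\circ)\le F_\infty$. Suppose either that $V=\mathbb R^n$, or that $x^\circ$ is an accumulation point of $\{x^k\}$ and $V$ is an open ball centred at $x^\circ$. Assume that, for some $A\ge1$ and all large $k$:*

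(i) *$\|x^{k+1}-x^k\|\le A\delta_k$ and $F_k-F_{k+1}\ge\delta_k^2/A$;*

(ii) *$\varphi(y)\ge F_k-A\delta_k^2-A\|y-x^k\|^2$ whenever $y\in D$ and $\|y-x^k\|\le1$;*

(iii) *if $x^k\in V$, there is $\hat x^k\in D$ with $\|\hat x^k-x^k\|\le A\delta_k$ and $\varphi(\hat x^k)\le F_k+A\delta_k^2$.*

*Then $\sum\delta_k<\infty$.*

*Proof.* Fix an integer $T\ge64A^4$. Divide the indices into windows $J_j=[jT,(j+1)T)$, and put

$$
E_j=\Big(\sum_{k\in J_j}\delta_k^2\Big)^{1/2}.
$$

Then $\sum_{k\in J_j}\delta_k\le\sqrt T E_j$, and $E_j\to0$ by (i). After discarding finitely many windows, we may assume that (i)-(iii) hold for all $k$ and that all $E_j\le1$.

*Selection of indices.* Call $j\ge1$ *flat* if $E_j\le2\min\{E_{j-1},E_{j+1}\}$. Consider a finite run of consecutive indices that are not flat. Each $j$ in the run satisfies $E_j>2E_{j-1}$ or $E_j>2E_{j+1}$. Once the second alternative holds for some $j$, it holds for all later indices of the run. The run therefore consists of a geometrically increasing part followed by a geometrically decreasing part. So the sum of its terms $E_j$ is at most four times the largest of them.

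If only finitely many indices are flat, this already gives $\sum E_j<\infty$. Otherwise let $j_0$ be flat, and let $j_{r+1}$ be the first flat index with $j_{r+1}\ge j_r+2$. Choose $k_r\in J_{j_r}$ minimizing $\delta_k$, and put

$$
s_r=\max\{E_j:j_r<j<j_{r+1}\}.
$$

Then $0<s_r\le1$ and $s_r\to0$. By flatness, $E_{j_r}$ and $E_{j_{r+1}}$ are at most $2s_r$. Hence

$$
\sum_{j=j_r}^{j_{r+1}}E_j\le(2+1+4+2)s_r=9s_r .
$$

Consequently

$$
\max\{\delta_{k_r},\delta_{k_{r+1}}\}\le\frac{2s_r}{\sqrt T}\le\frac{s_r}{4A^2},\qquad
F_{k_r}-F_{k_{r+1}}\ge\frac{s_r^2}A,\qquad
\sum_{k_r\le k<k_{r+1}}\delta_k\le9\sqrt T s_r. \tag{4.2}
$$

*Separation from the next sublevel set.* Write $z_r=x^{k_r}$. When $z_r\in V$, write $\hat z_r=\hat x^{k_r}$ and $t_r=\varphi(\hat z_r)$. Then $\|\hat z_r-z_r\|\le s_r/(4A)$. By (ii) and (4.2),

$$
t_r\ge F_{k_r}-\frac{s_r^2}{8A}\ge F_{k_{r+1}}\ge F_\infty\ge\varphi(x^\circ). \tag{4.3}
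$$

Suppose that $z_r,z_{r+1}\in V$, and let $y\in D$ satisfy $\varphi(y)\le t_{r+1}$. If $\|y-z_r\|\le1$, then (ii), (iii) and (4.2) give

$$
A\|y-z_r\|^2\ge F_{k_r}-F_{k_{r+1}}-A\delta_{k_r}^2-A\delta_{k_{r+1}}^2\ge\frac{7s_r^2}{8A}.
$$

Thus $\|y-z_r\|\ge s_r/(2A)$. This inequality is trivial when $\|y-z_r\|>1$. It follows that

$$
\|y-\hat z_r\|\ge\frac{s_r}{4A}\qquad\text{for all }y\in D\text{ with }\varphi(y)\le t_{r+1}. \tag{4.4}
$$

In particular $\hat z_r$ is not such a $y$, so $t_{r+1}<t_r$. Also, by (i), (iii) and (4.2),

$$
\|\hat z_{r+1}-\hat z_r\|\le10A\sqrt T\,s_r. \tag{4.5}
$$

*The length estimate.* Suppose that $z_r,\dots,z_R\in V$. Apply Lemma 4.3 to the points $\Phi(\hat z_i)$ and the nested convex sets $\Phi(\{y\in D:\varphi(y)\le t_i\})$. By (4.4) and (4.5), its hypotheses hold with

$$
w_i=10\Gamma A\sqrt T\,s_i,\qquad \gamma=\big(40A^2\Gamma^2\sqrt T\big)^{-1}.
$$

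By (4.3), the last set contains $\Phi(x^\circ)$. Using (4.2), we obtain

$$
\sum_{k_r\le k<k_R}\delta_k\le C\|\hat z_r-x^\circ\|, \tag{4.6}
$$

where $C$ does not depend on $r$ or $R$. If $V=\mathbb R^n$, let $R\to\infty$ to finish the proof.

In the other case, $\|x^k-z_r\|\le9A\sqrt Ts_r\to0$ for $k_r\le k\le k_{r+1}$. So $x^\circ$ is an accumulation point of $\{z_r\}$. Whenever $z_r,\dots,z_R\in V$, (4.6) gives

$$
\|z_{R+1}-x^\circ\|\le\|z_r-x^\circ\|+AC\|\hat z_r-x^\circ\|+9A\sqrt T\sup_{i\ge r}s_i .
$$

Choose $r$ so that $z_r\in V$ and the right side is smaller than the radius of $V$. By induction, $z_R\in V$ for all $R\ge r$. Now let $R\to\infty$ in (4.6). ∎

We return to Algorithm 3.1 and consider an infinite run. At iteration $k$, the symbols $\rho_k$ and $\varepsilon_k$ denote the values after Step 3, and

$$
F_k=F(x^k,\rho_k,\varepsilon_k),\qquad \delta_k=\sqrt{\Delta_k}.
$$

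The hypotheses of [17, Theorem 4.4] are the following.

**(a)** There are $\alpha_1,\alpha_2>0$ such that $\alpha_1I\preceq W_k\preceq\alpha_2I$ for all $k$.

**(b)** The sequence $\{x^k\}$ is bounded.

**(c)** The Kuhn-Tucker arrays $(d^k,\sigma^k,\tau^k)$ exist and form a bounded sequence.

We also consider an alternative to (b) that concerns only the problem.

**(b′)** (NP) is convex and has a Kuhn-Tucker point $x^\circ$, and the gradients of its data are globally Lipschitz.

**Lemma 4.6.** *Assume* (a), (c), *and either* (b) *or* (b′). *Then $\rho_k$ equals a constant $\rho$ for large $k$, $F_k$ has a finite limit $F_\infty$, $\delta_k\to0$ and $\theta_k\to1$. There is $A\ge1$ such that, for large $k$,*

$$
\|d^k\|\le A\delta_k,\qquad F_k-F_{k+1}\ge\delta_k^2/A,\qquad v(x^k)\le2\delta_k^2, \tag{4.7}
$$

$$
f(x^k)+\rho v(x^k)\le F_k\le f(x^k)+\tfrac52\delta_k^2, \tag{4.8}
$$

$$
\mathcal L_k(x^k)\ge F_k-A\delta_k^2,\qquad \|\nabla\mathcal L_k(x^k)\|\le A\delta_k, \tag{4.9}
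$$

$$
f(y)+\rho v(y)\ge F_k-A\delta_k^2-A\|y-x^k\|^2\qquad\text{if }\|y-x^k\|\le1. \tag{4.10}
$$

*Under* (b′), *moreover, $F_\infty\ge f(x^\circ)$.*

*Proof.* Since $b^k$ and $d^k$ are bounded, $\theta_k\ge\underline\theta>0$. The right side of (2.2) is therefore bounded. Each change in Step 2 at least doubles $\rho$, so only finitely many changes occur.

By (2.3), $\Delta_k\ge\underline\theta\alpha_1\|d^k\|^2$ and $\rho_kv(x^k)\le2\Delta_k$. Together with $p\rho_k\varepsilon_k\le\Delta_k/2$, these give (4.8) and the first and third inequalities of (4.7).

Under (b) or (b′), one constant $L>0$ bounds the sum of the Lipschitz constants of the gradients on all segments $[x^k,x^k+d^k]$ and on all unit balls centred at the $x^k$. By Lemma 2.2, for large $k$ Step 4 accepts every trial value

$$
\lambda\le(1-2c_0)\,\underline\theta\alpha_1/(\rho L).
$$

So the step lengths are bounded away from zero. Since $\varepsilon_{k+1}\le\varepsilon_k$, the second inequality of (4.7) follows.

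Under (b), $F_k$ is bounded below. Under (b′), convexity gives $f+\rho^\circ v\ge f(x^\circ)$ on $\mathbb R^n$, where $\rho^\circ$ is the maximum norm of a multiplier at $x^\circ$. At $y=x^k+d^k$ we have

$$
v(y)\le\tfrac12L\|d^k\|^2,\qquad f(y)\le F_k-\Delta_k+\tfrac12L\|d^k\|^2 .
$$

Hence

$$
F_k\ge f(x^\circ)-\tfrac12(1+\rho^\circ)L\|d^k\|^2, \tag{4.11}
$$

which is bounded below by (c). In both cases $F_k$ converges. Thus $\delta_k\to0$, $d^k\to0$ and $\theta_k\to1$. Under (b′), (4.11) then gives $F_\infty\ge f(x^\circ)$.

Now (4.9) follows from (2.4), (4.7) and (4.8). Once $\theta_k\le2$, (2.2) implies $\|(\sigma^k,\tau^k)\|_\infty/\theta_k\le\rho$. Then $f+\rho v\ge\mathcal L_k$, and for $\|y-x^k\|\le1$,

$$
\mathcal L_k(y)\ge\mathcal L_k(x^k)-\|\nabla\mathcal L_k(x^k)\|\,\|y-x^k\|-\tfrac12\rho L\|y-x^k\|^2 .
$$

With (4.9), this gives (4.10) after enlarging $A$. ∎

We can now prove the main theorem.

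**Theorem 4.7.** *Assume* (a), (b) *and* (c), *and let $\rho$ be the final penalty parameter. Then $d^k\to0$, and every accumulation point of $\{x^k\}$ is a Kuhn-Tucker point of* (NP).

*Suppose in addition that some accumulation point $x^*$ has a neighbourhood $U$ for which one of the following holds:*

(Q1) *$f+\rho v$ is quasiconvexifiable on $U$;*

(Q2) *$f$ is quasiconvexifiable on $U\cap X$, and $\operatorname{dist}(x,X)\le\mu\,v(x)$ for some $\mu$ and all $x$ near $x^*$.*

*Then*

$$
\sum_{k=0}^\infty\|d^k\|<\infty\qquad\text{and}\qquad x^k\to x^* .
$$

*In particular, $\min_{k\le K}\|d^k\|=o(1/K)$.*

*Proof.* The first assertion follows by the classical argument. By Lemma 4.6, $d^k\to0$, $\theta_k\to1$ and $v(x^k)\to0$. Given an accumulation point, take a subsequence along which the multipliers also converge, and pass to the limit in (2.1).

For the second assertion, note that $x^*\in X$ and that $f(x^*)=F_\infty$ by (4.8). We apply Lemma 4.5 with $x^\circ=x^*$ and with $V$ a small ball about $x^*$. Condition (i) follows from (4.7).

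Under (Q1), take $D=U$, $\varphi=f+\rho v$ and $\hat x^k=x^k$. Condition (ii) is (4.10), and (iii) follows from (4.8).

Under (Q2), take $D=U\cap X$ and $\varphi=f$. Condition (ii) again follows from (4.10), because $v=0$ on $D$. Let $\hat x^k$ be a point of $X$ nearest to $x^k$. If $V$ is small and $x^k\in V$, then $\hat x^k\in U$, and for large $k$ we have $\|\hat x^k-x^k\|\le2\mu\delta_k^2$. Since $f$ is Lipschitz near $x^*$ and $f(x^k)\le F_k$, condition (iii) holds after enlarging $A$.

In both cases $\sum\delta_k<\infty$, and so $\sum\|d^k\|<\infty$. As $\|x^{k+1}-x^k\|\le\|d^k\|$, the iterates converge, necessarily to $x^*$. Finally,

$$
\frac K2\min_{k\le K}\|d^k\|\le\sum_{k\ge K/2}\|d^k\|\to0 .\qquad∎
$$

**Corollary 4.8.** *Assume* (a), (b) *and* (c). *In each of the following cases, $\sum\|d^k\|<\infty$ and $\{x^k\}$ converges to a Kuhn-Tucker point.*

1. (NP) *is convex.*
2. *For some accumulation point $x^*$ there is a $C^1$ diffeomorphism $\Psi$ from an open ball onto a neighbourhood of $x^*$ such that $f\circ\Psi$ is convex, the $e_i\circ\Psi$ are concave and the $h_j\circ\Psi$ are affine.*
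3. *$X$ is convex, $f$ is quasiconvex on $X$, and the Mangasarian-Fromovitz condition holds at some accumulation point.*

*Proof.* In case 1, $f+\rho v$ is convex, so (Q1) holds with $\Phi$ the identity.

In case 2, $(f+\rho v)\circ\Psi$ is convex, and $\Psi$ is bi-Lipschitz on a small ball $B$ about $\Psi^{-1}(x^*)$. So (Q1) holds with $U=\Psi(B)$ and $\Phi=\Psi^{-1}$.

In case 3, the Mangasarian-Fromovitz condition at a feasible point implies the local error bound in (Q2), by Robinson's theorem [14]. Take $\Phi$ to be the identity. ∎

Case 2 includes inequality-constrained problems in which $f$ and the $1-e_i$ are posynomials near an accumulation point with positive coordinates. There $\Psi$ is the coordinatewise exponential. Case 3 includes objectives that are, on $X$, the ratio of a convex function to a positive affine function.

For convex programs we can say more.

**Theorem 4.9.** *Let* (NP) *be convex. Assume* (a), (c), *and either* (b) *or* (b′). *Then $\sum\|d^k\|<\infty$, the iterates converge to a solution $x^*$, and*

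$$
|f(x^k)-f(x^*)|+v(x^k)=o(1/k).
$$

*Proof.* Under (b), summability follows from Corollary 4.8. Under (b′), apply Lemma 4.5 with $D=V=\mathbb R^n$, $\varphi=f+\rho v$, $\hat x^k=x^k$, and the Kuhn-Tucker point $x^\circ$. Lemma 4.6 supplies all the hypotheses, including $\varphi(x^\circ)=f(x^\circ)\le F_\infty$. Hence $\sum\|d^k\|<\infty$, and (b) holds as well. By Theorem 4.7 the limit $x^*$ is a Kuhn-Tucker point, and by convexity it is a solution.

For large $k$, the numbers $G_k=F_k-f(x^*)$ decrease strictly to zero. Since $\mathcal L_k$ is convex and $\mathcal L_k(x^*)\le f(x^*)$, (4.9) gives

$$
G_k\le A\delta_k^2+A\delta_k\|x^k-x^*\|=o(\delta_k).
$$

By (4.7),

$$
\frac1{G_{k+1}}-\frac1{G_k}\ge\frac{\delta_k^2}{AG_k^2}\to\infty .
$$

Thus $G_k=o(1/k)$, and also $\delta_k^2\le AG_k=o(1/k)$. The assertion now follows from (4.7) and (4.8). ∎

Finally, we show that the constants in (a) cannot be replaced by slowly deteriorating bounds.

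**Proposition 4.10.** *Let $\kappa_k\ge3$ and $\kappa_k\to\infty$. There are an unconstrained convex problem on $\mathbb R^2$ and matrices $W_k$ with $\kappa_k^{-1}I\preceq W_k\preceq\kappa_kI$ such that a run of Algorithm 3.1 with $b=0$ satisfies* (b), (b′) *and* (c), *but does not converge.*

*Proof.* Choose integers $0=K_0<K_1<\cdots$ such that $N_j=K_{j+1}-K_j$ is nondecreasing and $\kappa_k\ge2+4^j$ for $k\ge K_j$. For $K_j\le k<K_{j+1}$ put

$$
g_k=\frac{2^{-j}}{N_j},\qquad a_k=(-2)^j,\qquad
W_k=\begin{pmatrix}1&-a_k\\-a_k&1+a_k^2\end{pmatrix}.
$$

The matrix $W_k$ has determinant $1$ and trace $2+4^j\le\kappa_k$. Its eigenvalues therefore lie in the required interval.

Let $t_k=\sum_{i\ge k}g_i$, which decreases to $0$. Define $\psi'$ to be $0$ on $(-\infty,0]$, equal to $g_k$ at $t_k$, linear on each $[t_{k+1},t_k]$, and constant on $[t_0,\infty)$. It is continuous, and its slopes $(g_k-g_{k+1})/g_k$ lie in $[0,1]$. Hence $f(x)=\psi(x_2)$ is convex, has a $1$-Lipschitz gradient, and attains its minimum.

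Start at $x^0=(0,t_0)$. If $x_2^k=t_k$, then $d^k=-g_k(a_k,1)$ and $\Delta_k=g_k^2$. The unit step lowers $f$ by at least $g_k^2/2$, so it is accepted, and $x_2^{k+1}=t_{k+1}$. During the $j$th block the first coordinate moves monotonically, by $(-1)^{j+1}$ in total. The iterates and the directions are therefore bounded, and both $(0,0)$ and $(-1,0)$ are accumulation points. ∎
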